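# Exact Closed-Form Bijections for Polynomial Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The automatic projection filter evaluates a cumulant-generating function by pulling a density back to a hypercube and applying a quadrature rule. The result would be exact if the bijection made the integrand a polynomial. In one dimension no closed-form bijection does this, but the Box–Muller transform shows that the obstruction can disappear in two. We determine when it persists. Let the log-density be a polynomial of degree $k\ge2$ in $d$ variables with a nonsingular leading form. We prove that the resulting Jacobian equation has a local, possibly complex, closed-form solution if and only if $k\le d$. For Gaussian densities we construct a global solution in every dimension $d\ge2$. In particular, an elementary real-analytic diffeomorphism turns three independent uniform variables into three independent normal variables. The results settle the existence of exact closed-form bijections for all such densities in dimensions up to three.

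**Index Terms.** Projection filter, numerical quadrature, measure transport, Box–Muller transform, integration in finite terms.

## I. Introduction

The projection filter [1] approximates the solution of a nonlinear filtering problem within a finite-dimensional family of densities. Its automatic version [2] works with an exponential family and computes the cumulant-generating function by quadrature, after a bijection from a hypercube to the state space. Emzir, Zhao, Cheded, and Särkkä [3] improved its accuracy by adapting the bijection to a Gaussian approximation of the density.

Their motivation is an impossibility result: if the density has no explicit antiderivative, then no explicit bijection makes the integrand a polynomial [3, Proposition 1]. That result is univariate, whereas the filter is intended for several variables. The distinction matters, because the Box–Muller transform [4] makes the bivariate Gaussian integrand constant, although $e^{-x^2}$ has no elementary antiderivative. It is therefore natural to ask in which dimensions, and for which degrees, the impossibility holds.

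The classical theory of integration in finite terms [5], [6] and its recent extension to implicit functions [7] treat ordinary differential equations. Liouville's theorem also holds for closed 1-forms, but Chen, Cox, and Wang [8] describe its extension to higher forms as a remaining challenge. On the constructive side, closed-form samplers exist for many distributions [9], [10], but they may consume extra uniform variables and need not be bijections. The same is true of the Box–Muller method in odd dimensions, where one output is discarded. The closest construction to ours is Heitz's triangle cut [11], an exact bijection that requires the distribution function in closed form.

In this study, we show that the obstruction is present exactly when the degree exceeds the dimension (see Theorem 1). For non-Gaussian densities in that range, it survives even if the formula may begin with the inverse error function, as the bijection of [3] does (see Proposition 1). We also construct an exact elementary bijection for Gaussian densities in every dimension $d\ge2$ (see Theorem 2). We know of no earlier such construction in an odd dimension.

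Section II defines exact and closed-form bijections. Section III proves the results, Section IV applies them to three examples, and Section V concludes with what remains open.

## II. Exact Bijections and Closed Forms

Consider the exponential family $p_\theta(x)=\exp(c(x)^\top\theta-\psi(\theta))$ on $\mathbb R^d$, where the natural statistics $c$ are monomials. Put $P=-c^\top\theta$, let $k$ be its degree, and let $P_k$ be its homogeneous part of degree $k$. Integrability forces $k$ to be even and positive.

We call $P$ *nondegenerate* if $\nabla P_k$ has no zero in $\mathbb C^d\setminus\{0\}$. This excludes only a proper algebraic subset of the coefficients. It holds for all univariate polynomials and all Gaussian densities. By the Nullstellensatz, the condition persists over every field containing $\mathbb C$.

Let $I=(0,1)$ and $\mathcal D=I^d$. A change of variables $\phi:\mathcal D\to\mathbb R^d$ gives

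$$
\exp(\psi(\theta))=\int_{\mathcal D}e^{-P(\phi(u))}\,|\det D\phi(u)|\,du. \tag{1}
$$

We call $\phi$ *exact* if this integrand is a polynomial, so that a rule of sufficiently high degree evaluates (1) without error. Locally, an exact bijection satisfies

$$
e^{-P(\phi)}\det D\phi=\rho \tag{2}
$$

for a nonzero polynomial $\rho$.

We use the standard notions of closed form. A meromorphic function on a connected open subset of $\mathbb C^d$ is *Liouvillian* if it lies in a field obtained from $\mathbb C(u_1,\dots,u_d)$ by finitely many extensions $K\subset K(t)$ of the following kinds:

1. $t$ is algebraic over $K$;
2. $\partial_jt\in K$ for all $j$;
3. $\partial_jt/t\in K$ for all $j$.

It is *elementary* if each $t$ is algebraic over $K$, or is a logarithm or exponential of an element of $K$. The trigonometric functions and their inverses are elementary. The error function is Liouvillian but not elementary [5].

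A map on a real open set is called elementary, or Liouvillian, if its components are of that type near each point of a dense open subset. Thus arbitrary constants and case distinctions are allowed, and the formula may change with $\theta$. Local diffeomorphisms of either type are closed under composition.

## III. Existence of Exact Bijections

### A. Challenges in several variables

For $d=1$, integrating (2) expresses $\phi$ through the inverse of a distribution function. For $d\ge2$, equation (2) is one condition on $d$ unknown functions, and its solutions form an infinite-dimensional set. An impossibility proof must exclude all of them. A construction faces the opposite difficulty: for the trivariate Gaussian, Cartesian, cylindrical, and spherical coordinates all lead to the error function.

### B. The degree threshold

We remove the transcendental functions from a hypothetical solution one at a time. The use of valuations for such a descent goes back to Rosenlicht [6]. The dimension enters through Lemma 2.

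Let $K\supset\mathbb C$ be an algebraically closed field with derivations $\partial_1,\dots,\partial_d$ that vanish on $\mathbb C$. Let $L$ be a differential extension that is finite over $K(t)$, with $t$ transcendental over $K$. Each place of $L$ over $K$ gives a uniformizer $s\in L$, an embedding $L\subset K((s))$, and an order function $\operatorname{ord}$. Every element of $L\setminus K$ has a zero at some place and a pole at another. We have

$$
\partial_j\sum_m a_ms^m=\sum_m(\partial_ja_m)s^m+(\partial_js)\sum_m ma_ms^{m-1}. \tag{3}
$$

Indeed, both sides are derivations on $L$ that agree on $K(s)$, and $L$ is algebraic over $K(s)$.

Call a place *invariant* if $\operatorname{ord}\partial_js\ge1$ for all $j$. At such a place, (3) gives $\operatorname{ord}\partial_jf\ge\operatorname{ord}f$. Moreover, on elements of nonnegative order, taking the constant term is a ring homomorphism to $K$ that commutes with each $\partial_j$.

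**Lemma 1.** *Suppose that $t$ is of kind 2) or 3) over $K$. Let $v,w\in L$ satisfy $w\ne0$ and $\partial_jw=-w\,\partial_jv$ for all $j$. Then there is an invariant place at which $\operatorname{ord}w\ge0$ and $\operatorname{ord}\partial_jv\ge0$ for all $j$.*

*Proof.* At a place that is not invariant, choose $j$ with $\nu=\operatorname{ord}\partial_js\le0$. By (3),

$$
\operatorname{ord}\partial_jf=\operatorname{ord}f+\nu-1\quad\text{if }\operatorname{ord}f\ne0,
$$

and $\operatorname{ord}\partial_jf\ge\nu$ if $\operatorname{ord}f=0$. In particular, no $\partial_jf$ has order $\nu-1$.

Such a place is not a zero of $w$, since otherwise $\partial_jv=-\partial_jw/w$ would have order $\nu-1$. It is not a pole of $t$ either, since $\operatorname{ord}\partial_jt\ge\operatorname{ord}t$ at every pole of $t$. We can therefore take a zero of $w$ if $w\notin K$, and a pole of $t$ otherwise. Finally, $\operatorname{ord}(\partial_jw/w)\ge0$ at any invariant place. ∎

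**Lemma 2.** *Let $P$ be nondegenerate and $x\in L^d$. Consider an invariant place at which $\operatorname{ord}\partial_j(P(x))\ge0$ for all $j$, and put $\mu=\max(0,-\operatorname{ord}x_1,\dots,-\operatorname{ord}x_d)$. Then*

$$
\operatorname{ord}\det Dx\ge(k-d)\mu .
$$

*Proof.* Every entry of $Dx$ has order at least $-\mu$, which settles the case $\mu=0$.

If $\mu>0$, write $x=s^{-\mu}(x^*+O(s))$ with $x^*\in K^d\setminus\{0\}$. By nondegeneracy, $(\partial P_k/\partial x_l)(x^*)\ne0$ for some $l$. Hence $(\partial P/\partial x_l)(x)$ has order exactly $-(k-1)\mu$.

Replace row $l$ of $Dx$ by $(\partial_j(P(x)))_j$. By the chain rule, the new determinant is $(\partial P/\partial x_l)(x)\det Dx$. Its order is at least $-(d-1)\mu$, because the new row has nonnegative order. Subtracting the two orders proves the claim. ∎

**Lemma 3.** *Let $P$ be nondegenerate with $k>d$. Let $K_0\supset\mathbb C(u)$ be a differential field of meromorphic functions on a domain, and let $0\ne\rho\in K_0$. If (2) has a Liouvillian solution on a subdomain, then the algebraic closure of $K_0$ contains $x_1,\dots,x_d,w$ such that*

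$$
\partial_jw=-w\,\partial_j(P(x))\ \text{ for all }j,\qquad w\det Dx=\rho. \tag{4}
$$

*Proof.* The pair $(\phi,e^{-P(\phi)})$ solves (4) in a finite tower of extensions of kinds 1)–3) over $K_0$. Replace each field by its algebraic closure, to which the derivations extend uniquely. It suffices to descend through one transcendental step.

Suppose that $(x,w)$ solves (4) in a finite extension $L$ of $K(t)$, where $\rho\in K$. At the place given by Lemma 1, Lemma 2 yields

$$
0=\operatorname{ord}\rho\ge\operatorname{ord}w+(k-d)\mu .
$$

Both terms on the right are nonnegative, so $\operatorname{ord}w=\mu=0$. The constant terms of $x$ and $w$ therefore solve (4) in $K$. ∎

We can now locate the threshold. Its converse part uses the classical dimension count for lines on hypersurfaces of low degree.

**Theorem 1.** *Let $P$ be a nondegenerate polynomial of degree $k\ge2$ in $d$ variables. The following are equivalent:*

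1. *$k\le d$.*
2. *On some nonempty open subset of $\mathbb C^d$, equation (2) with $\rho=1$ has an elementary solution.*
3. *On some nonempty open subset of $\mathbb C^d$, equation (2) has a Liouvillian solution for some nonzero algebraic function $\rho$.*

*Proof.* Clearly 2) implies 3).

Suppose that 3) holds and $k>d$. By Lemma 3, equation (4) has a solution in algebraic functions, which we realize as holomorphic functions on a small open set. Then $w$ is a nonzero constant multiple of $e^{-P(x)}$. The exponential of a nonconstant algebraic function is transcendental, so $P(x)$ is constant. However, $\det Dx\not\equiv0$, so the image of $x$ contains an open set. This makes $P$ constant, a contradiction. Hence 3) implies 1).

Now suppose that $k\le d$. Expand

$$
P(x+\xi a)=\sum_{j=0}^kT_j(x,a)\,\xi^j,
$$

where $T_j$ is homogeneous of degree $j$ in $a$. Impose $T_2=\dots=T_k=0$, and also $T_1=0$ if $k<d$. These are at most $d-1$ homogeneous equations in $d$ unknowns. They have a nonzero solution $a(x)$ over the algebraic closure of $\mathbb C(x)$.

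After permuting coordinates and rescaling, we may assume $a_1=1$. A resulting sign in (2) is removed by changing the sign of $u_1$. Choose a holomorphic branch of $a$ near a point $x^0$, write $y=(u_2,\dots,u_d)$, and put

$$
\chi(\xi,y)=(x_1^0,y)+\xi\,a(x^0_1,y).
$$

The Jacobian determinant $J(\xi,y)$ of $\chi$ is a polynomial in $\xi$ with coefficients algebraic in $y$, and $J(0,y)=1$. Also, $P(\chi)=v_0(y)+\lambda(y)\xi$ with $v_0,\lambda$ algebraic.

If $\lambda\equiv0$, define $\xi(u)$ near $u_1=0$ by

$$
\int_0^{\xi}J(\xi',y)\,d\xi'=u_1e^{v_0(y)},\qquad \xi(0,y)=0.
$$

This is a polynomial equation in $\xi$, so $\phi(u)=\chi(\xi(u),y)$ is elementary. It satisfies $\det D\phi=J\,\partial_1\xi=e^{v_0}=e^{P(\phi)}$.

If $\lambda\not\equiv0$, then $k=d$. Use $v=v_0+\lambda\xi$ in place of $\xi$. The Jacobian determinant in the coordinates $(v,y)$ is $J/\lambda$, a polynomial in $v$. Apply Lemma 2 with $K=\overline{\mathbb C(y)}$, $L=K(v)$, and the invariant place $v=\infty$. Its hypothesis holds because $P(\chi)=v$. Thus $J/\lambda$ has no pole at infinity, so it is independent of $v$ and equals $1/\lambda$. The substitution $v=-\log(-\lambda(y)u_1)$ gives $\det D\phi=-1/(\lambda u_1)=e^v$, as required. ∎

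### C. A Box–Muller bijection in every dimension $d\ge2$

The solutions in Theorem 1 are local and may be complex. For Gaussian densities we now construct real, global ones.

We say that a map *carries* one density to another if it is an elementary real-analytic diffeomorphism that pushes the first forward to the second. We write $\delta(a)=\min(a,1-a)$, and $C$ denotes positive constants that may change from line to line. The notation $f\asymp g$ means $C^{-1}g\le f\le Cg$.

The first ingredient is the triangle cut of Heitz [11]. We include a proof by a generating function, since we need the map to be a diffeomorphism.

**Lemma 4.** *Let $f_0,f_1,H$ be elementary analytic functions on $I$, with $f_0,f_1>0$, $H'=f_1-f_0$, and $H(0+)=H(1-)=0$. Put $h_1=H'/f_1$ and $h_2=Hf_1'/f_1^2$, and assume $|h_1|+|h_2|<1/2$. For $(a,b)\in I^2$, let $\omega=(1-h_1)(1-b)$ and*

$$
r=\frac{2\omega}{1-2h_2+\sqrt{(1-2h_2)^2+4(2h_2-h_1)\omega}},
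$$

*where $h_1,h_2$ are evaluated at $a$. Then the map*

$$
\hat a=a-\frac{2rH(a)}{f_1(a)},\qquad \hat b=\frac{(1-r)f_1(a)}{f_1(\hat a)} \tag{5}
$$

*carries $f_0(a)$ on $I^2$ to $f_1(\hat a)$ on $I^2$.*

*Proof.* Let $R_j=\{(a,\beta):a\in I,\ 0<\beta<f_j(a)\}$. On $R_1$, define

$$
r=1-\beta/f_1(a),\qquad \Sigma(a,\beta)=a\beta+H(a)(r^2-1).
$$

Differentiation gives

$$
\begin{aligned}
\Sigma_a&=f_1\,(1-r)\,[1-h_1+(2h_2-h_1)r],\\
\Sigma_\beta&=a-2rH/f_1,\\
\Sigma_{a\beta}&=1-2h_1r-2h_2(1-2r)>0 .
\end{aligned}
$$

As $\beta$ increases from $0$ to $f_1(a)$, the value $\Sigma_a$ increases from $0$ to $f_0(a)$. Hence $S_0(a,\beta)=(a,\Sigma_a)$ is an analytic diffeomorphism from $R_1$ to $R_0$.

For fixed $\beta>0$, the function $a\mapsto\Sigma_\beta$ is increasing on each component of $\{f_1>\beta\}$. Its displacement $-2rH/f_1$ tends to zero at both ends of the component. At an end inside $I$ this holds because $r\to0$. At $0$ or $1$ it holds because $H\to0$ and $f_1>\beta$. Hence $S_1(a,\beta)=(\Sigma_\beta,\beta)$ is an analytic diffeomorphism of $R_1$.

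Both maps have Jacobian determinant $\Sigma_{a\beta}$, so $S_1\circ S_0^{-1}:R_0\to R_1$ preserves area. Identify $I^2$ with $R_j$ through $(a,b)\mapsto(a,bf_j(a))$. The equation $\Sigma_a=bf_0$ becomes

$$
(2h_2-h_1)r^2+(1-2h_2)r=\omega .
$$

The derivative of its left side in $r$ is $\Sigma_{a\beta}>0$. This selects the stated root and gives (5). ∎

Lemma 4 needs an elementary primitive $H$, which the Gaussian lacks. The next lemma requires only that a certain function of two variables have an elementary gradient $(A,B)$. The function itself is never evaluated.

**Lemma 5.** *Let $f$ be elementary and analytic on $I$, with $\inf f>0$. Let $A(a,y)$ and $B(a,y)$ be elementary and analytic on a neighborhood of $I\times[0,1]$. Suppose that on $I\times[0,1]$:*

1. *$\partial_yA=\partial_aB=:\sigma$;*
2. *$A(a,0)=0$, $A(a,1)=f(a)-1$, and $B(0+,y)=B(1-,y)=0$;*
3. *$|\sigma|\le C$ and $|\partial_a\sigma|\le C/\delta(a)$.*

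*Then some map carries the uniform density on $I^3$ to the density $f(a)$ in the coordinates $(a,y,b)\in I^3$.*

*Proof.* Conditions 1) and 2) give $f-1=\int_0^1\sigma\,dy$. Together with 3), they imply $|f'|\le C/\delta$ and $|B|\le C\delta$.

For an integer $n$, put $g_j=1+j(f-1)/n$, where $0\le j\le n$. These functions have a positive lower bound independent of $j$ and $n$. It suffices to carry $g_j$ to $g_{j+1}$.

Apply Lemma 4 in the variables $(a,b)$, with $y$ as a parameter and

$$
f_0=g_j,\qquad f_1=g_j+\sigma/n,\qquad H=B/n .
$$

For large $n$, the function $f_1$ is bounded away from zero and $|\partial_af_1|\le C/\delta$. Hence $|h_1|+|h_2|\le C/n<1/2$, uniformly in $a,y,j$. Formula (5) is elementary and analytic in all three variables, so it carries $g_j$ to $g_j+\sigma/n$.

Next keep $a$ and $b$ fixed, and replace $y$ by

$$
\hat y=\frac{g_j(a)\,y+A(a,y)/n}{g_{j+1}(a)}. \tag{6}
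$$

By 2), this map fixes $y=0$ and $y=1$. Its derivative in $y$ is $(g_j+\sigma/n)/g_{j+1}>0$, so it carries $g_j+\sigma/n$ to $g_{j+1}$. ∎

To find $A$ and $B$, we use the classical evaluation of the Gaussian integral by residues, associated with Mordell and Kneser [12], [13]. Write $\gamma(t)=e^{-\pi t^2}$ and $\langle t\rangle=1+|t|$. Define

$$
\ell=\log\frac a{1-a},\qquad m=\sqrt{1+\ell^2},\qquad
\tau(a)=\frac{\ell}{m}\sqrt{\frac{m-\frac12\log m}{\pi}} .
$$

**Lemma 6.** *The map $\tau:I\to\mathbb R$ is an analytic diffeomorphism, and $f=\gamma(\tau)\tau'$ satisfies the hypotheses of Lemma 5 for suitable $A$ and $B$.*

*Proof.* As a function of $\ell$, the map $\tau$ is odd. For $\ell\ge0$, its first factor has positive derivative, and its second is positive and nondecreasing. Thus $d\tau/d\ell>0$ everywhere. Expansion at infinity gives

$$
\frac{d\tau}{d\ell}\asymp m^{-1/2},\qquad
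\Big|\frac{d^2\tau}{d\ell^2}\Big|\le Cm^{-3/2},\qquad
\pi\tau^2=|\ell|-\tfrac12\log m+O(1).
$$

In particular, $\tau$ is onto. Since $\delta\asymp e^{-|\ell|}$, $\ell'\asymp1/\delta$, and $|\ell''|\le C/\delta^2$, we obtain

$$
\gamma(\tau)\tau'\asymp1,\qquad \langle\tau\rangle\tau'\le C/\delta,\qquad |\tau''|\le C\tau'/\delta. \tag{7}
$$

Let $\varepsilon=e^{i\pi/4}$, and consider the strip

$$
\Pi=\{z=\varepsilon t+s:\ t\in\mathbb R,\ -\tfrac12\le s\le\tfrac12\}.
$$

For a function $X$ on its boundary, put

$$
\Delta X(t)=\operatorname{Re}\big(\varepsilon\,[X(\varepsilon t+\tfrac12)-X(\varepsilon t-\tfrac12)]\big).
$$

Define

$$
F=\frac{e^{i\pi z^2}}{2i\sin\pi z},\qquad
M=\frac{z}{2\pi i(z^2-1)},\qquad
G=(MF)'+\frac{z}{1-e^{-2\pi iz^2}},
$$

and let $W=F-G$. Direct substitution gives $F(z+\frac12)-F(z-\frac12)=-i\varepsilon e^{i\pi z^2}$, and therefore

$$
\Delta F=\gamma. \tag{8}
$$

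The strip meets the real and imaginary axes only where $|z|\le1/2$. The only pole of $F$ or $G$ in $\Pi$ is therefore the origin. There $MF$ is holomorphic, and both $F$ and $G$ have a simple pole with residue $1/(2\pi i)$. Hence $W$ is holomorphic on a neighborhood of $\Pi$.

We next bound $W$. On $\Pi$ we have

$$
|e^{i\pi z^2}|\le\gamma(t)e^{\pi|t|/\sqrt2},\qquad
|\sin\pi z|\ge\sinh(\pi|t|/\sqrt2).
$$

For $|t|\ge2$, it follows that $|F|\le C\gamma(t)$. In that range $\cot\pi z$ and its derivatives are bounded. Since $F'=(2\pi iz-\pi\cot\pi z)F$, we get $|F^{(j)}|\le C\langle t\rangle^j\gamma(t)$ for $j\le2$. Furthermore,

$$
F-(MF)'=\Big(\frac1{1-z^2}+\pi M\cot\pi z-M'\Big)F .
$$

The factor in parentheses and its first two derivatives are $O(1/|t|)$. The last term of $G$ and its first two derivatives are $O(e^{-3\pi t^2/2})$. Using compactness for $|t|\le2$, we conclude that throughout $\Pi$,

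$$
|W^{(j)}(z)|\le C\langle t\rangle^{j-1}\gamma(t),\qquad j=0,1,2. \tag{9}
$$

Now put

$$
E(t)=\int_{-\infty}^t\Delta G=\int_{-\infty}^t(\gamma-\Delta W).
$$

This analytic function is elementary, because $G$ has the local primitive

$$
MF+\frac1{4\pi i}\log\big(1-e^{2\pi iz^2}\big).
$$

Cauchy's theorem on $\Pi$, together with (9), gives $\int_{\mathbb R}\Delta W=0$. Hence $E(+\infty)=1$. Also, $|E'|\le C\gamma$ and $|E''|\le C\langle t\rangle\gamma$.

With $z=\varepsilon\tau(a)+y-\frac12$, define

$$
\begin{aligned}
A&=\tau'\operatorname{Re}\big(\varepsilon\,[W(z)-W(\varepsilon\tau-\tfrac12)]\big)+y\,[E'(\tau)\tau'-1],\\
B&=\operatorname{Re}W(z)+E(\tau)-a .
\end{aligned}
$$

These functions are elementary and analytic, and

$$
\partial_yA=\partial_aB=\tau'\operatorname{Re}(\varepsilon W'(z))+E'(\tau)\tau'-1=\sigma .
$$

Clearly $A(a,0)=0$, while (8) gives

$$
A(a,1)=\tau'\,(\Delta W+\Delta G)(\tau)-1=f-1 .
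$$

By (9) and the limits of $E$, the function $B$ tends to zero as $a\to0$ or $a\to1$. Finally, (7) and (9) give $\inf f>0$, $|\sigma|\le C$, and

$$
|\partial_a\sigma|\le C\gamma(\tau)\big(|\tau''|+\langle\tau\rangle\tau'^2\big)\le C/\delta .
$$

This verifies all the hypotheses. ∎

**Theorem 2.** *Let $d\ge2$, and let $p$ be a Gaussian density on $\mathbb R^d$. There is an elementary real-analytic diffeomorphism $\phi:\mathcal D\to\mathbb R^d$ such that*

$$
p(\phi(u))\,|\det D\phi(u)|=1\qquad\text{for all }u\in\mathcal D .
$$

*Proof.* Affine maps reduce the problem to the standard Gaussian. Every $d\ge2$ is a sum of twos and threes, so it suffices to treat these two dimensions.

For $d=2$, the usual Box–Muller map omits a half-line, and we repair this as follows. Let

$$
\kappa(a)=a^{2/3}-(1-a)^{2/3},\qquad f=\frac2\pi\sqrt{1-\kappa^2}\,\kappa' .
$$

Then $1-\kappa^2\asymp\delta^{2/3}$, $\kappa'\asymp\delta^{-1/3}$, and $|\kappa''|\le C\delta^{-4/3}$. Thus $f\asymp1$ and $|f'|\le C/\delta$. Moreover, $f$ has integral one and the elementary primitive $(\arcsin\kappa+\kappa\sqrt{1-\kappa^2})/\pi$.

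Apply Lemma 4 to consecutive members of the sequence $1+j(f-1)/n$, with $H=\frac1n\int_0^a(f-1)$. Since $|H|\le C\delta/n$, its hypothesis holds for large $n$. The composition carries the uniform density on $I^2$ to $f(a)$.

Next, the map $(a,b)\mapsto z=(\kappa,(2b-1)\sqrt{1-\kappa^2})$ carries $f(a)$ to the uniform density on the unit disc. The radial map

$$
z\mapsto z\sqrt{-2\log(1-|z|^2)/|z|^2}
$$

carries that density to the standard Gaussian. Its radicand extends analytically to $z=0$, with value $2$. Call the complete composition $\phi_2$.

For $d=3$, Lemmas 5 and 6 carry the uniform density on $I^3$ to $\gamma(\tau(a))\tau'(a)$. Under this density, $\sqrt{2\pi}\,\tau(a)$ is standard normal, and $(y,b)$ is uniform and independent of it. Composing with

$$
(a,y,b)\mapsto\big(\sqrt{2\pi}\,\tau(a),\ \phi_2(y,b)\big)
$$

completes the construction. ∎

The trivariate formula alternates (5) and (6) a fixed number of times. We have not estimated this number, and we do not propose the formula as a fast sampler.

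### D. Consequences for the automatic projection filter

The first bijection of [3] has the form $\Phi(\operatorname{erf}^{-1}(2u-1))$, where $\operatorname{erf}^{-1}$ acts componentwise and $\Phi$ is affine. Since $\operatorname{erf}^{-1}$ is not Liouvillian, one might hope to reach exactness by choosing a more elaborate closed-form $\Phi$. The following proposition excludes this above the threshold.

**Proposition 1.** *Let $P=-c^\top\theta$ be nondegenerate with $k>d$. Then no Liouvillian bijection is exact. If also $k>2$, then no bijection $\Phi(\operatorname{erf}^{-1}(2u-1))$ with $\Phi$ Liouvillian is exact.*

*Proof.* The first claim follows from Theorem 1. For the second, exactness would give, on some open set,

$$
e^{-P(\Phi(z))}\det D\Phi(z)=q(\operatorname{erf}z_1,\dots,\operatorname{erf}z_d)\,e^{-z^\top z} \tag{10}
$$

for a nonzero polynomial $q$.

Suppose first that $q$ is constant. If $d\ge2$, compose $\Phi$ with the map of Theorem 2 for the density $\pi^{-d/2}e^{-z^\top z}$. The result is a local Liouvillian solution of (2) with constant $\rho$, contrary to Theorem 1. If $d=1$, apply this argument to $(\Phi(z_1),\Phi(z_2))$ and the nondegenerate polynomial $P(x_1)+P(x_2)$, whose degree exceeds two.

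Otherwise, we may assume that $q$ depends on its first argument. Let $K$ be the algebraic closure of the field generated by all $z_j$, all $e^{-z_j^2}$, and $\operatorname{erf}z_2,\dots,\operatorname{erf}z_d$. Then $t=\operatorname{erf}z_1$ is of kind 2) over $K$. It is transcendental over $K$, since otherwise fixing $z_2,\dots,z_d$ at generic values would make $\operatorname{erf}$ elementary.

The right side $\rho$ of (10) is a polynomial of positive degree in $t$ over $K$. Lemma 3 gives a solution of (4) in a finite extension of $K(t)$. By Lemmas 1 and 2, there is an invariant place with $\operatorname{ord}\rho\ge0$, and hence $\operatorname{ord}t\ge0$. The constant term $\bar t\in K$ satisfies $\partial_j\bar t=\partial_jt$ for all $j$. Thus $t-\bar t\in\mathbb C$, which contradicts the transcendence of $t$. ∎

## IV. Examples

### A. Families in up to three variables

Let $d\le3$ and let $p_\theta$ have nondegenerate $P$. Since $k$ is even, either $k=2$ or $k\ge4>d$. By Theorem 2 and Proposition 1, an exact Liouvillian bijection exists if and only if $p_\theta$ is Gaussian and $d\in\{2,3\}$. In those cases it can be chosen elementary.

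The three experiments in [3] use monomials up to degree four with $d=1$ or $d=2$. Both parts of Proposition 1 apply to almost every parameter of those families.

### B. A degenerate quartic

Let $P(x)=x_1^2+(x_2-x_1^2)^2$, so that $k=4>d=2$. The shear $(z_1,z_2)\mapsto(z_1,z_2+z_1^2)$ carries a Gaussian density to $p_\theta$. Theorem 2 therefore gives an exact elementary bijection. Here the leading form $x_1^4$ is singular, which shows that nondegeneracy cannot be dropped.

### C. Real solutions at the threshold

Let $P=x_1^k+\dots+x_d^k$ with $2\le k\le d$. Use coordinates $v>0$ and $y=(y_2,\dots,y_d)$, where $y_2,\dots,y_k$ and $y_1:=1-y_2-\dots-y_k$ are positive. Put $x_l=(vy_l)^{1/k}$ for $l\le k$, and $x_l=y_l$ for $l>k$. Then

$$
e^{-P}\,dx=e^{-v}J(y)\,dv\,dy,\qquad
J=k^{-k}\prod_{l\le k}y_l^{1/k-1}\prod_{l>k}e^{-y_l^k}.
$$

The substitution $v=\log(J(y)/u_1)$ makes the integrand constant. Hence the threshold of Theorem 1 is also sharp for real local solutions.

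## V. Conclusions

We have shown that the univariate impossibility result of [3] is the first case of a comparison between degree and dimension. For a nondegenerate polynomial of degree $k>d$, no closed-form change of variables makes the integrand a polynomial, even locally. For $k\le d$, local complex elementary solutions always exist. For Gaussian densities with $d\ge2$, they can be chosen real, global, and analytic, which extends the Box–Muller transform to odd dimensions. We have not decided whether real global solutions exist in the remaining range $4\le k\le d$.
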